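# Limit Cycles and Chaos in Monotone MM Training of Softmax-Gated Multinomial-Logistic Mixture of Experts Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The batch minorization-maximization (MM) algorithm of Tran et al. (2026) fits softmax-gated multinomial-logistic mixtures of experts by closed-form updates that never lower the likelihood. We ask which classifier it learns when the likelihood has no maximizer, as on separable data. With one expert, the answer is a maximum-margin classifier. With two experts, we show that there may be no limiting classifier. First, we derive the dynamics in logarithmic time and find that, on a family of designs, the gate plays a zero-sum game against itself. Second, we give an open set of planar datasets on which, from an open set of initial values, the gate is asymptotically periodic in $\log t$. The likelihood tends to its global supremum, yet the predicted label changes infinitely often on an open set of inputs. Third, we prove that in higher dimension the gate reproduces every hyperbolic attractor of every smooth flow, including chaotic ones.

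## 1 Introduction

### 1.1 Mixture of Experts Classifiers and Batch MM

A mixture of experts (Jacobs et al., 1991) averages several predictors with weights that depend on the input. In the softmax-gated multinomial-logistic model (SGMLMoE), the gate and the experts are all multinomial logits. Its estimation theory assumes bounded parameters (Nguyen et al., 2024). Tran et al. (2026) fit it by Batch MM, which combines the EM bound with a quadratic bound of Böhning (1992) type, and they prove monotone ascent. Their iteration is unconstrained. On linearly separable data the likelihood has no maximizer, so monotonicity does not say what is learned.

### 1.2 Convergence of Monotone Algorithms

Classical theory shows that limit points of EM and MM iterates are stationary (Wu, 1983). Recent guarantees for mixtures of experts are of this kind (Skhosana and Nguyen, 2026) or assume compact sublevel sets of the surrogate (Fruytier et al., 2025). For analytic objectives, bounded sequences with sufficient ascent converge (Absil et al., 2005; see also Bolte and Pauwels, 2016). This covers bounded runs of Batch MM.

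The classical counterexamples use a specially built generalized EM sequence (Boyles, 1983) or an M-step with several maximizers (Vaida, 2005). The sample weights of AdaBoost can also cycle (Rudin et al., 2004), under discontinuous greedy updates. Batch MM, in contrast, is an analytic map that exactly minimizes a strictly convex quadratic.

### 1.3 Implicit Bias on Separable Data

Gradient descent for separable logistic regression converges in direction to the maximum-margin separator (Soudry et al., 2018). The limit depends on the geometry of the optimizer (Gunasekar et al., 2018), and directional convergence extends to gradient flow on homogeneous networks (Ji and Telgarsky, 2020). With one expert, Batch MM is gradient descent on whitened features, so this theory applies. With two experts, each expert is preconditioned by a Gram matrix that depends on the gate. To our knowledge, the long-run effect of this feedback has not been studied.

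### 1.4 Contributions and Paper Organization

We study the smallest nontrivial model: two experts, two classes and affine scores. We reduce Batch MM to an autonomous differential equation in $\log t$ (Theorem 1) and identify a zero-sum game inside it (Theorem 2). The game yields robust limit cycles (Theorem 3) and arbitrary hyperbolic attractors (Theorem 4). Our runs have no finite limit point, so they are consistent with the monotonicity theorem of Tran et al. and with stationarity of limit points.

**Table 1.** Long-run behavior of Batch MM.

| Setting | Behavior | Source |
|---|---|---|
| Bounded run | Parameters converge | Absil et al. (2005) |
| One expert, separable data | Direction converges | Soudry et al. (2018) |
| Two experts, two covariates | Gate and predicted labels can cycle | Theorem 3 |
| Two experts, enough covariates | Any hyperbolic attractor can occur | Theorem 4 |

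**Organization.** Section 2 fixes notation and recalls three facts about flows. Section 3 derives the limit dynamics, and Section 4 states the main results. Proofs are in the appendix.

## 2 Preliminaries

**The Model.** The data are $(x_n,y_n)\in\mathbb R^P\times\{\pm1\}$, $n\le N$. Put $\phi=(1,x)$ and $\sigma(u)=1/(1+e^{-u})$. For $\theta=(w,v_1,v_2)$, let $g_1=\sigma(w^\top\phi)$, $g_2=1-g_1$, and
$$s_\theta(y\mid x)=\sum_{k=1}^2g_k\,\sigma(y\,v_k^\top\phi),\qquad \mathcal L(\theta)=\sum_n\log s_\theta(y_n\mid x_n)<0 .$$
A subscript $n$ denotes evaluation at $x_n$. We assume that $G=\sum_n\phi_n\phi_n^\top$ is invertible.

**Batch MM.** Write $u_{nk}=y_nv_k^\top\phi_n$ and $\tau_{nk}=g_{nk}\sigma(u_{nk})/s_\theta(y_n\mid x_n)$. For two experts and two classes, the curvature blocks of Tran et al. equal $\frac14\phi_n\phi_n^\top$. The minimizers displayed in the proof of their Theorem 2 become
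$$\begin{aligned}w^+&=w+4G^{-1}\sum_n(\tau_{n1}-g_{n1})\phi_n,\\ v_k^+&=v_k+4\Big(\sum_n\tau_{nk}\phi_n\phi_n^\top\Big)^{-1}\sum_n\tau_{nk}\,\sigma(-u_{nk})\,y_n\phi_n .\end{aligned}\tag{1}$$
They repeat the constant feature $P$ times, which does not affect the scores. The final sums in (1) are $\nabla_w\mathcal L$ and $\nabla_{v_k}\mathcal L$. An invertible linear change of features leaves the evolution of the scores unchanged.

**Hyperbolic Attractors.** A *hyperbolic attractor* of a flow is a compact, asymptotically stable, uniformly hyperbolic invariant set that has no equilibrium and is the $\omega$-limit set of one of its orbits. We call such an orbit *dense*. Examples are linearly stable periodic orbits, the suspended Smale–Williams solenoid, and the geodesic flow of a closed hyperbolic surface. The last two are chaotic.

A *copy* of $\Lambda$ is a hyperbolic attractor related to $\Lambda$ by a homeomorphism that preserves oriented orbits. If an invariant submanifold has an exponentially contracted normal bundle, a hyperbolic attractor within it is also one for the ambient flow.

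**Fact 1** (structural stability; Fisher and Hasselblatt, 2019, Ch. 5). *Let $U$ be a small compact neighborhood of a hyperbolic attractor $\Lambda$. For every sufficiently $C^1$-close vector field, the maximal invariant set in $U$ is a copy of $\Lambda$. The homeomorphism tends to the identity as the perturbation vanishes.*

**Fact 2** (slow manifolds; Fenichel, 1971, 1979, combined with Fact 1). *Consider a smooth system $\dot z=\delta f_1(z,\eta,\delta)$, $\dot\eta=f_2(z,\eta,\delta)$. Suppose that $f_2(z,\eta^*(z),0)=0$ for a smooth $\eta^*$, and that the eigenvalues of $\partial_\eta f_2$ there have negative real parts. If $\dot z=f_1(z,\eta^*(z),0)$ has a hyperbolic attractor $\Lambda$, then for small $\delta>0$ the full system has a copy of $\Lambda$ on a graph $\eta=\eta^*(z)+O(\delta)$. Its projection tends to $\Lambda$ as $\delta\to0$. For fixed $\delta$, the copy remains on a graph over $z$ under $C^1$-small perturbations.*

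**Fact 3** (Hopf bifurcation; Guckenheimer and Holmes, 1983, §3.4). *Consider a smooth one-parameter family of odd planar vector fields. Suppose that at some parameter the Jacobian at $0$ has positive determinant and its trace crosses zero transversally. In linear coordinates making this Jacobian skew-symmetric, the first Lyapunov coefficient is $1/16$ times the Laplacian of the divergence at $0$. If it is negative, nearby fields with positive trace have a linearly stable periodic orbit surrounding $0$.*

## 3 Batch MM in Logarithmic Time

### 3.1 The Limit System

**Anchor Coordinates.** Suppose that $x_1,\dots,x_P$ are affinely independent. We call them *anchors*; they will be the support vectors of both experts. Fix a vector $e$ transversal to their affine hull and write
$$x=\sum_{i\le P}a_ix_i+re,\qquad \mathbf 1^\top a=1 .$$
From now on the features are $\phi=(a,r)$, an invertible linear function of $(1,x)$. Anchor $i$ has features $(e_i,0)$. Put $\mathbf y=(y_1,\dots,y_P)$ and $h=\mathbf y^\top a$.

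Split $w=(z,w_*)$ and $v_k=(b_k,\beta_k)$ accordingly. At iteration $t$, define
$$\rho_{ik}=4t\,e^{-y_ib_{ki}},\qquad \chi=(z,\rho),\qquad \xi=w_*+\frac{\sum_nr_na_n^\top z}{\sum_nr_n^2}.$$
For fixed $t$, the variables $(\chi,\xi,\beta_1,\beta_2)$ are coordinates for $\theta$. The scalar $\xi$ is proportional to the last entry of $Gw$.

**The Vector Field.** Let $E=(I_P,0)^\top$ and $H_k=\sum_ng_{nk}\phi_n\phi_n^\top$. For a positive definite $B$, write $\widehat B=(E^\top B^{-1}E)^{-1}$ for its Schur complement. For fixed $\xi$, the *limit system* $\dot\chi=F_\xi(\chi)$ is
$$\widehat G\dot z=\big(g_{i1}g_{i2}(\rho_{i2}-\rho_{i1})\big)_{i\le P},\qquad \dot\rho_{ik}=\rho_{ik}(1-y_i\dot b_{ki}).\tag{2}$$
Here $\dot b_k$ and $\dot\beta_k$ are the functions of $(\chi,\xi)$ defined by
$$H_k\begin{pmatrix}\dot b_k\\ \dot\beta_k\end{pmatrix}=E\,(y_ig_{ik}\rho_{ik})_{i\le P},\qquad\text{so that}\qquad \widehat H_k\dot b_k=(y_ig_{ik}\rho_{ik})_{i\le P}.\tag{3}$$
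The other observations enter only through the Gram matrices. This is valid under the *margin condition*
$$y_n(h_n+r_n\dot\beta_k)>1\qquad(n>P,\ k=1,2),\tag{4}$$
which also implies that $(\mathbf y,\dot\beta_k)$ separates the data.

Since (1) is autonomous, we may start its counter at any $t_0$. This changes $\log t$ by $o(1)$.

**Theorem 1** (Batch MM follows the limit system). *Suppose that $F_{\xi_0}$ has a hyperbolic attractor $\Lambda$ on which (4) holds. Let $\mathcal U$ be a sufficiently small neighborhood of $\Lambda\times\{\xi_0\}$. There is $\kappa>0$ such that the following hold.*

*(a) For a nonempty open set of initial values, $(\chi_t,\xi_t)$ stays in $\mathcal U$, $-\mathcal L(\theta^{(t)})\asymp1/t$, and the increments satisfy*
$$\Delta(\chi,\beta_1,\beta_2,\xi)=t^{-1}\big(F_\xi(\chi),\dot\beta_1,\dot\beta_2,0\big)+O(t^{-1-\kappa}).\tag{5}$$
*Moreover $\xi_t\to\xi_\infty$, and the limit set of $\chi_t$ is an invariant subset of the copy of $\Lambda$ for $F_{\xi_\infty}$. If $\Lambda$ is a periodic orbit, then $\chi_t-\gamma(\log t)\to0$ for a solution $\gamma$ on that copy.*

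*(b) For every solution $\gamma$ in $\Lambda$, some run with the properties in (a) has $\xi_t\to\xi_0$ and $\chi_t-\gamma(\log t)\to0$.*

*The hypothesis is an open condition on $(x_1,\dots,x_N)$.*

### 3.2 The Gate Plays a Zero-sum Game

Fix anchor labels with $y_1=1$ and $y_2=-1$, and weights $\mu_1,\dots,\mu_P>0$. Take finitely many triples $(m_j,a_j,o_j)\in(0,\infty)\times\mathbb R^P\times\mathbb R$ with $\mathbf 1^\top a_j=1$ and $|h_j|>1$, where $h_j=\mathbf y^\top a_j$. With $\operatorname{sp}(u)=\log(1+e^u)$, define the *payoff*
$$\Phi(z)=\sum_jm_jh_j\Big[\sum_ia_{ji}\operatorname{sp}(z_i)-\operatorname{sp}(a_j^\top z+o_j)\Big]\tag{6}$$
and the *game flow*
$$\mu_i\dot z_i=y_i\,\partial_i\Phi(z).\tag{7}$$
Gate scores at positive anchors ascend $\Phi$, while those at negative anchors descend it. This flow governs the gate on designs where most observations lie just behind the anchors and a small fraction lies near the points $(a_j,0)$.

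**Theorem 2** (Realization of the game). *If (7) has a hyperbolic attractor $\Lambda$, there are a dataset in $\mathbb R^P$ and a value $\xi_0$ for which $F_{\xi_0}$ has a copy of $\Lambda$ satisfying (4) and*
$$\dot\beta_1>\tfrac12,\qquad\dot\beta_2<-\tfrac12.\tag{8}$$
*The projection $\chi\mapsto z$ is injective on this copy, and its image can be made arbitrarily close to $\Lambda$ in Hausdorff distance. These properties persist under small changes of $\xi_0$ and of the covariates.*

**From Gates to Predictions.** Take $\mathcal U$ small enough that (8) holds on it. Along the runs of Theorem 1 we have $v_k^\top\phi=h\log t+r\beta_k+O(1)$. By (5) and (8), the two expert scores tend to opposite infinities whenever $|h|<|r|/2$. The gate therefore decides the prediction on this wedge:
$$s_{\theta^{(t)}}(1\mid x)-\sigma\big(\operatorname{sign}(r)\,\phi^\top w^{(t)}\big)\to0\qquad\text{if }|h|<|r|/2.\tag{9}$$

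## 4 Limit Cycles and Chaos under Monotone Ascent

### 4.1 Limit Cycles with Two Covariates

**Theorem 3** (Predicted labels need not converge). *There are $N$, labels, and a nonempty open set of linearly separable datasets in $(\mathbb R^2)^N$ with the following property. For each dataset there are nonempty open sets of initial values and of test inputs $x$ for which:*

1. *$\mathcal L(\theta^{(t)})$ increases to its supremum $0$ at rate $1/t$, and $\theta^{(t+1)}-\theta^{(t)}=O(1/t)$.*
2. *$w^{(t)}-W(\log t)\to0$ for a nonconstant periodic function $W$.*
3. *$\liminf_t s_{\theta^{(t)}}(1\mid x)<\frac12<\limsup_t s_{\theta^{(t)}}(1\mid x)$.*
4. *If the run stops when the likelihood increment is first at most $\varepsilon$, the label returned at $x$ changes infinitely often as $\varepsilon\downarrow0$.*

Item 4 concerns the stopping rule of Tran et al., without a cap on the number of iterations.

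### 4.2 Universality

**Theorem 4** (Every hyperbolic attractor occurs). *Let $\Lambda$ be a hyperbolic attractor of a smooth flow on a manifold. There are $P$, $N$, labels, and a nonempty open set of linearly separable datasets in $(\mathbb R^P)^N$, each with the following properties.*

1. *Some compact set $\mathcal W\subset\mathbb R^{P+1}$ carries a flow orbit equivalent to the flow on $\Lambda$. For each of its orbits $W$, some run satisfies $w^{(t)}-W(\log t)\to0$.*
2. *From a nonempty open set of initial values, the gate does not converge. Its limit set is homeomorphic to a nonempty invariant subset of $\Lambda$.*
3. *For a run in item 1 with $W$ dense, and every $\epsilon>0$, there is a nonempty open set of inputs on which $\liminf_ts_{\theta^{(t)}}(1\mid x)<\epsilon$ and $\limsup_ts_{\theta^{(t)}}(1\mid x)>1-\epsilon$.*

*In all these runs, $\mathcal L(\theta^{(t)})$ increases to $0$ at rate $1/t$.*

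### 4.3 Why Does the Gate Keep Moving?

Observations far from the margin eventually contribute a negligible share of the gradient. They still contribute to the curvature in (1), with weights set by the gate. The diverging experts therefore push the gate at speed $1/t$, which is not summable.

The dependence of the curvature on the gate is essential to this mechanism. Replace both expert Gram matrices in (1) by $G$, which is still a valid bound because $\tau_{nk}\le1$. Then $H_k$ becomes $G$ in (3). Put
$$c_{ki}=-y_i\log\rho_{ik},\qquad \mathcal V=\sum_{i,k}g_{ik}\rho_{ik}+\sum_k\mathbf y^\top\widehat Gc_k .$$
System (2) now reads $\widehat G\dot z=-\nabla_z\mathcal V$ and $\widehat G\dot c_k=-\nabla_{c_k}\mathcal V$. This is a gradient flow and has no cycles.

**Conclusion and Perspectives.** Monotone ascent, vanishing steps and convergence to the optimal likelihood do not together make Batch MM select a classifier. Our results are asymptotic existence statements, and we report no experiments. The sample sizes are not explicit, and the constructed motion is slow even in $\log t$, so a practical run would show drift rather than full cycles. It remains open how common the phenomenon is for random designs, and whether it occurs with one covariate.

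## References

- Absil, Mahony and Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.
- Andrade, Frongillo and Piliouras (2021). Learning in matrix games can be arbitrarily complex. arXiv:2103.03405.
- Benaïm and Hirsch (1996). Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations* 8.
- Böhning (1992). Multinomial logistic regression algorithm. *Ann. Inst. Statist. Math.* 44.
- Bolte and Pauwels (2016). Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.* 41.
- Boyles (1983). On the convergence of the EM algorithm. *JRSS B* 45.
- Clarke (1970). On the global isometric embedding of pseudo-Riemannian manifolds. *Proc. R. Soc. A* 314.
- Dancer and Poláčik (1999). Realization of vector fields and dynamics of spatially homogeneous parabolic equations. *Mem. AMS* 140.
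- Fenichel (1971). Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.* 21.
- Fenichel (1979). Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31.
- Fisher and Hasselblatt (2019). *Hyperbolic Flows.* EMS.
- Flokas, Vlatakis-Gkaragkounis and Piliouras (2019). Poincaré recurrence, cycles and spurious equilibria in gradient-descent-ascent for non-convex non-concave zero-sum games. arXiv:1910.13010.
- Fruytier, Mokhtari and Sanghavi (2025). Learning mixtures of experts with EM: a mirror descent perspective. arXiv:2411.06056.
- Guckenheimer (1975). Isochrons and phaseless sets. *J. Math. Biol.* 1.
- Guckenheimer and Holmes (1983). *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields.* Springer.
- Gunasekar, Lee, Soudry and Srebro (2018). Characterizing implicit bias in terms of optimization geometry. arXiv:1802.08246.
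- Jacobs, Jordan, Nowlan and Hinton (1991). Adaptive mixtures of local experts. *Neural Comput.* 3.
- Ji and Telgarsky (2020). Directional convergence and alignment in deep learning. *NeurIPS*.
- Nguyen, Akbarian, Nguyen and Ho (2024). A general theory for softmax gating multinomial logistic mixture of experts. arXiv:2310.14188.
- Rudin, Daubechies and Schapire (2004). The dynamics of AdaBoost: cyclic behavior and convergence of margins. *JMLR* 5.
- Skhosana and Nguyen (2026). Shifted asymmetric Laplace mixtures of experts. arXiv:2605.02012.
- Soudry, Hoffer, Nacson, Gunasekar and Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR* 19.
- Tao (2017). On the universality of potential well dynamics. *Dyn. Partial Differ. Equ.* 14.
- Tran, Nguyen, Bashar, Ho, Nayak and Drovandi (2026). Fast model selection and stable optimization for softmax-gated multinomial-logistic mixture of experts models. arXiv:2602.07997.
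- Vaida (2005). Parameter convergence for EM and MM algorithms. *Statist. Sinica* 15.
- Wu (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* 11.

## A Proofs of Main Results

### A.1 Technical Contributions

Several ideas below are borrowed. Splitting the experts into a $\log t$ term and a residual follows Soudry et al. (2018). The comparison with a flow uses the pseudotrajectory method of Benaïm and Hirsch (1996) and the Lyapunov–Perron method. Cycling of descent-ascent is well known (e.g., Flokas et al., 2019), and Andrade et al. (2021) prove a universality theorem for replicator dynamics. Obtaining attractors by approximation and structural stability is the realization strategy of Dancer and Poláčik (1999). Tao (2017) derives universality from isometric embedding, whose indefinite version goes back to Clarke (1970).

The new ingredients are the limit system, its reduction to the game (7), the datasets that realize this game, and the payoffs that produce the attractors.

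### A.2 Proof of Theorem 1

Anchor coordinates, and hence $F_{\xi_0}$, depend smoothly on the covariates. Openness follows from Fact 1 and the strictness of (4).

We may take $\mathcal U=U\times I$ compact, with Fact 1 valid on $U$ for every $\xi\in I$. We may also assume that the left side of (4) is at least $1+2\kappa$ on $\mathcal U$, for some $\kappa\in(0,1)$. The constants below do not depend on $t_0$.

**Step 1: One Iteration.** Call $\theta$ *admissible at time $t$* if $(\chi,\xi)\in\mathcal U$ and
$$y_n(h_n\log t+r_n\beta_k)\ge(1+\kappa)\log t\qquad(n>P,\ k=1,2).\tag{10}$$
For such $\theta$ we have $b_k=\mathbf y\log t+O(1)$. Hence $e^{-u_{nk}}=O(t^{-1-\kappa})$ for $n>P$, while $e^{-u_{ik}}=\rho_{ik}/(4t)$ for $i\le P$. It follows that $\tau_{nk}=g_{nk}+O(1/t)$ and
$$-\mathcal L=\frac1{4t}\sum_{i\le P}\sum_kg_{ik}\rho_{ik}+O(t^{-1-\kappa}).$$
We also have the identity
$$\tau_{n1}-g_{n1}=g_{n1}g_{n2}\,\frac{\sigma(-u_{n2})-\sigma(-u_{n1})}{s_\theta(y_n\mid x_n)}.$$
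The matrices $H_k$ are uniformly positive definite on $\mathcal U$. Substitution in (1) therefore gives, up to $O(t^{-1-\kappa})$,
$$\Delta w=t^{-1}G^{-1}E\big(g_{i1}g_{i2}(\rho_{i2}-\rho_{i1})\big)_i,\qquad \Delta v_k=t^{-1}H_k^{-1}E\,(y_ig_{ik}\rho_{ik})_i .$$
The last row of $E$ vanishes, so $\Delta\xi=O(t^{-1-\kappa})$. Since $\rho_{ik}^+=\rho_{ik}(1+1/t)e^{-y_i\Delta b_{ki}}$, we obtain (5).

By (5), the left side of (10) increases by at least $(1+2\kappa)/t-O(t^{-1-\kappa})$. Thus (10) also holds at time $t+1$ when $t$ is large.

**Step 2: Trapping.** By asymptotic stability, choose $d,T>0$ with the following property. Every $F_{\xi_0}$-orbit starting within distance $d$ of $\Lambda$ stays in a fixed compact subset of the interior of $U$, and is within $d/2$ of $\Lambda$ at time $T$.

Equation (5) is a perturbed Euler scheme with steps $1/t$. By the discrete Gronwall inequality, between iterations $t$ and $\lceil e^Tt\rceil$ it differs from this flow by
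$$O\big(t^{-\kappa}+|\xi_t-\xi_0|\big),\tag{11}$$
up to its first exit from $\mathcal U$. Until that exit, the total variation of $\xi_t$ is $O(t_0^{-\kappa})$.

Take $t_0$ large. Consider a run that is admissible at $t_0$, with $\chi$ within $d$ of $\Lambda$ and $\xi$ close enough to $\xi_0$. By induction over these blocks, it remains admissible forever. Such initial values include a neighborhood of any point with
$$\chi\in\Lambda,\qquad\xi=\xi_0,\qquad\beta_k=\dot\beta_k(\chi,\xi_0)\log t_0 .$$

**Step 3: Limit Sets.** By (5), $\xi_t=\xi_\infty+O(t^{-\kappa})$. Estimate (11) now holds with $\xi_\infty$ in place of $\xi_0$, for every fixed $T$. The time-$T$ map of $F_{\xi_\infty}$ therefore maps the limit set of $\chi_t$ onto itself. By Fact 1, this set lies in the copy of $\Lambda$.

Suppose that the copy is a periodic orbit. It has a smooth asymptotic phase $\vartheta$, defined nearby modulo the period, with $D\vartheta\,F_{\xi_\infty}=1$ (Guckenheimer, 1975). By (5),
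$$\vartheta(\chi_{t+1})-\vartheta(\chi_t)=t^{-1}+O(t^{-1-\kappa}).$$
Hence $\vartheta(\chi_t)-\log t$ converges. This proves (a).

**Step 4: Tracking a Prescribed Orbit.** Let $\varphi$ be the time-one map of $F_{\xi_0}$. Put $t_l=\lceil e^l\rceil$ and $A_{l,m}=D\varphi^{\,l-m}(\gamma(m))$. Let $\Pi_m$ be the projection onto the stable space at $\gamma(m)$, along the flow and unstable directions. Hyperbolicity gives $C,\lambda>0$ with
$$\|A_{l,m}\Pi_m\|\le Ce^{-\lambda(l-m)}\quad(l\ge m),\qquad\|A_{l,m}(I-\Pi_m)\|\le C\quad(l\le m).$$
Fix $0<2\alpha<\min(\kappa,\lambda)$ and a large $l_0$. Let $\mathcal C$ be the set of sequences $(X_l,Y_l)_{l\ge l_0}$ with $|X_l|\le e^{-\alpha l}$ and $|Y_l|\le e^{-2\alpha l}$. It is convex, and compact in the product topology.

Given such a sequence, start Batch MM at $t_{l_0}$ with $\beta_k=\dot\beta_k(\gamma(l_0),\xi_0)\log t_{l_0}$. At each time $t_l$, reset $(\chi,\xi)$ to $(\gamma(l)+X_l,\ \xi_0+Y_l)$ and leave $\beta_1,\beta_2$ unchanged. Resets do not affect (10), so all states are admissible by Step 1 and (11).

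Write the state at time $t_{l+1}$, just before its reset, as
$$\big(\gamma(l+1)+A_{l+1,l}X_l+R_l,\ \ \xi_0+Y_l+R_l'\big).$$
Taylor's formula, (5) and (11) give $R_l=O(e^{-2\alpha l})$ and $R_l'=O(e^{-\kappa l})$, uniformly on $\mathcal C$. Each remainder depends continuously on finitely many coordinates of the sequence. Define
$$\tilde X_l=\sum_{l_0\le m<l}A_{l,m+1}\Pi_{m+1}R_m-\sum_{m\ge l}A_{l,m+1}(I-\Pi_{m+1})R_m,\qquad\tilde Y_l=-\sum_{m\ge l}R'_m .$$
Then $\tilde X_l=O(e^{-2\alpha l})$ and $\tilde Y_l=O(e^{-\kappa l})$. For large $l_0$ this defines a continuous map of $\mathcal C$ into itself, which has a fixed point by the Schauder–Tychonoff theorem.

At a fixed point, $X_{l+1}=A_{l+1,l}X_l+R_l$ and $Y_{l+1}=Y_l+R'_l$. No reset after the first changes the state, so the sequence is a run of Batch MM. It tracks $\gamma$ at the times $t_l$, and between them by (11). ∎

### A.3 Proof of Theorem 2

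**Step 1: An Ideal System.** Put $\tilde g_{j1}=\sigma(a_j^\top z+o_j)$ and $\tilde g_{j2}=1-\tilde g_{j1}$. Consider (2) and the second equation in (3), with $\widehat H_k$ and $\widehat G$ replaced by
$$H_k^\delta=\operatorname{diag}(\mu_ig_{ik})+\delta\sum_jm_j\tilde g_{jk}a_ja_j^\top,\qquad G^\delta=H_1^\delta+H_2^\delta .$$
Substitute $\rho_{ik}=\mu_i+\delta\eta_{ik}$. Then
$$G^\delta\dot z=\delta\big(g_{i1}g_{i2}(\eta_{i2}-\eta_{i1})\big)_i,\qquad H_k^\delta(\dot b_k-\mathbf y)=\delta\Big[(y_ig_{ik}\eta_{ik})_i-\sum_jm_j\tilde g_{jk}h_ja_j\Big].$$
Since $\dot\eta_{ik}=-\rho_{ik}y_i(\dot b_{ki}-y_i)/\delta$, the system extends smoothly to $\delta=0$. There,
$$\dot\eta_{ik}=\eta^*_{ik}(z)-\eta_{ik},\qquad\eta_{ik}^*=\frac{y_i}{g_{ik}}\sum_jm_j\tilde g_{jk}h_ja_{ji}.$$
Using $g_{i1}\tilde g_{j2}-g_{i2}\tilde g_{j1}=g_{i1}-\tilde g_{j1}$, we find the slow vector field
$$\frac{g_{i1}g_{i2}}{\mu_i}(\eta^*_{i2}-\eta^*_{i1})=\frac{y_i}{\mu_i}\sum_jm_jh_ja_{ji}(g_{i1}-\tilde g_{j1})=\frac{y_i}{\mu_i}\partial_i\Phi .$$
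By Fact 2, for small $\delta$ the ideal system has a copy of $\Lambda$ on a graph over $z$. Fix such a $\delta$.

**Step 2: The Dataset.** Let $Q$ and $L$ be large. Put $p=2e_1-e_2$ and $p'=3e_2-2e_1$, so that $\mathbf y^\top p=3$ and $\mathbf y^\top p'=-5$. Take $\xi_0=L$ and the following observations.

| Type | Features $(a,r)$ | Label | Copies |
|---|---|---|---|
| Anchor $i$ | $(e_i,0)$ | $y_i$ | $1$ |
| Heavy $i$ | $(e_i+y_i(e_1-e_2)/Q,\ 0)$ | $y_i$ | $\lfloor Q\mu_i\rfloor$ |
| Light $j$ | $(a_j,\ o_j/L)$ | $\operatorname{sign}h_j$ | $\lfloor Q\delta m_j\rfloor$ |
| Pins | $(p,1)$ and $(p,-1)$ | $+1$ | $1$ each |
| Pins | $(p',1)$ and $(p',-1)$ | $-1$ | $1$ each |

Every row has $\mathbf 1^\top a=1$, so this is a dataset in $\mathbb R^P$.

**Step 3: Convergence to the Ideal System.** All limits here are in $C^1$ on compact sets. First fix $Q$ and let $L\to\infty$. Since $\sum_nr_na_n=O(1/L)$ and $\sum_nr_n^2\to4$, we have $w_*=L+O(|z|/L)$. The gate score at light point $j$ thus tends to $a_j^\top z+o_j$. In the limit, the pins with $r=\varsigma_k$ are assigned entirely to expert $k$, where $\varsigma_1=1$ and $\varsigma_2=-1$. Therefore
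$$H_k\to Q\,EB_k^QE^\top+\sum_{a\in\{p,p'\}}\begin{pmatrix}a\\ \varsigma_k\end{pmatrix}\begin{pmatrix}a\\ \varsigma_k\end{pmatrix}^{\!\top},$$
where $QB_k^Q$ collects the anchors and the heavy and light points. The limit is positive definite, and $B_k^Q\to H_k^\delta$ as $Q\to\infty$.

Taking Schur complements, with $G=H_1+H_2$, gives
$$\widehat H_k\to QB_k^Q+\tfrac12(p-p')(p-p')^\top,\qquad\widehat G\to Q(B_1^Q+B_2^Q)+2pp^\top+2p'p'^\top .$$
Because $p+p'=2e_2$, the last row of (3) becomes $\dot\beta_k=-\varsigma_k\dot b_{k2}$ in the limit.

In the variables $(z,\rho/Q)$, system (2) has matrices $\widehat G/Q$ and $\widehat H_k/Q$. Choosing $Q$ large and then $L$ large makes it arbitrarily $C^1$-close to the ideal system. By Facts 1 and 2, it has a copy of $\Lambda$ on a graph over $z$. On this copy,
$$\rho_{ik}=Q(\mu_i+O(\delta)),\quad\dot z=O(\delta),\quad\dot b_k=\mathbf y+O(\delta),\quad\dot\beta_k=\varsigma_k+O(\delta),\tag{12}$$
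with constants independent of $\delta$, $Q$ and $L$.

**Step 4: Margins.** For small $\delta$, (12) gives $|\dot\beta_k-\varsigma_k|<\frac12$, and hence (8). The left side of (4) is $1+2/Q$ at heavy points, $|h_j|+O(1/L)$ at light points, and at least $3-\frac32$ at pins. All these exceed $1$ for large $L$.

Persistence follows from Facts 1 and 2, since the inequalities are strict. ∎

### A.4 Proof of Theorem 3

**Step 1: An Explicit Hopf Bifurcation.** Take $P=2$, $\mathbf y=(1,-1)$ and $\mu=(1/\nu,1)$. Use two triples, with $m_j=1/6$, $a_j=(2,-1)$ and $o_j=\pm\operatorname{arcosh}2$. Call the resulting payoff $\Phi_0$. The game flow is
$$\dot z_1=2\nu\big[\sigma(z_1)-\bar\sigma(2z_1-z_2)\big],\qquad\dot z_2=\sigma(z_2)-\bar\sigma(2z_1-z_2),\tag{13}$$
where
$$\bar\sigma(u)=\frac12\sum_j\sigma(u+o_j)=\frac12+\frac{\sinh u}{2(\cosh u+2)}=\frac12+\frac u6+O(u^5).$$
The vector field is odd. Since $\sigma(u)=\frac12+\frac u4-\frac{u^3}{48}+O(u^5)$, its Jacobian at $0$ and its divergence are
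$$\begin{pmatrix}-\nu/6&\nu/3\\-1/3&5/12\end{pmatrix}\qquad\text{and}\qquad\frac{5-2\nu}{12}-\frac{\nu z_1^2}8-\frac{z_2^2}{16}+O(|z|^4).$$
The determinant is $\nu/24>0$, and the trace crosses zero at $\nu=5/2$. The Hessian of the divergence at $0$ is negative definite, so its Laplacian is negative in any linear coordinates.

By Fact 3, for $\nu$ slightly below $5/2$ there is a linearly stable cycle surrounding $0$. Fix such a $\nu$. For some $c>0$, the function $(z_1+z_2)/2$ takes values above $3c$ and below $-3c$ on the cycle.

**Step 2: Items 1–3.** Apply Theorem 2 and then Theorem 1(a). They give the open sets of datasets and initial values, and items 1 and 2. The function $W$ is nonconstant because $\chi\mapsto z$ is injective on the cycle.

Take the test inputs with $|h|<r/2$ and $0<r<r_0$. Their gate score is
$$\tfrac12(z_1+z_2)+\tfrac h2(z_1-z_2)+rw_* .$$
If the approximation in Theorem 2 is close and $r_0$ is small, this score takes values above $2c$ and below $-2c$ along $W$. Item 3 follows from (9).

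**Step 3: The Stopping Rule.** On the segment from $\theta^{(t)}$ to $\theta^{(t+1)}$, every $e^{-u_{nk}}$ is $O(1/t)$. Since $s_\theta(y_n\mid x_n)=1-\sum_kg_{nk}\sigma(-u_{nk})$, we have $\nabla^2\mathcal L=O(1/t)$ there. Hence $\Delta\mathcal L=\nabla\mathcal L^\top\Delta\theta+O(t^{-3})$. By Step 1 of A.2 and (12),
$$\begin{aligned}4t^2\Delta\mathcal L&=\sum_ig_{i1}g_{i2}(\rho_{i2}-\rho_{i1})\dot z_i+\sum_{i,k}y_ig_{ik}\rho_{ik}\dot b_{ki}+o(1)\\&=Q\big(\mu_1+\mu_2+O(\delta)\big)+o(1).\end{aligned}$$
Put $J=Q(\mu_1+\mu_2)/4$. For small $\delta$, the increments eventually lie in $[J/(2t^2),\,2J/t^2]$. All increments are positive, because a zero increment would make the iterate a fixed point. The stopping time $T_\varepsilon$ therefore satisfies
$$\big|\log T_\varepsilon-\tfrac12\log(J/\varepsilon)\big|\le1$$
for all small $\varepsilon$.

By (12), the limiting gate score at a test input changes by $O(\delta)$ per unit of $\log t$, which is less than $c$ for small $\delta$. There are arbitrarily small $\varepsilon$ for which $\frac12\log(J/\varepsilon)$ is a maximum point of this periodic score. By (9), the returned label is then $+1$. Minimum points give $-1$ in the same way. ∎

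### A.5 Proof of Theorem 4

**Step 1: The Flow is a Gradient Flow for an Indefinite Metric.** Embed the manifold in a Euclidean space, and extend the vector field near $\Lambda$ with a strong normal contraction. We may thus assume that $\Lambda$ is a hyperbolic attractor of a nowhere vanishing field $V_0$ on a Euclidean open set.

Add one coordinate: write $q=(q_0,q')$ and $V(q)=(-q_0,V_0(q'))$. Then $\{0\}\times\Lambda$ is a hyperbolic attractor of $V$. The vector $\omega=V/|V|-e_0$ never vanishes. The matrix
$$\Gamma=\frac1{|V|}\Big(I-\frac{2\omega\omega^\top}{|\omega|^2}\Big)$$
is smooth, symmetric and invertible, and $\Gamma V=e_0$. So $V$ is the gradient of $q_0$ for the indefinite metric $\Gamma$.

**Step 2: Flattening the Metric.** For any functions $f,A,B$,
$$2f\,dA\,dB=d(fA)\,dB+d(fB)\,dA-df\,d(AB),\qquad4\,dA\,dB=\big(d(A+B)\big)^2-\big(d(A-B)\big)^2 .$$
Applying these identities to each term of the metric gives smooth functions $\iota_1,\dots,\iota_{2d}$ with
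$$\sum_{\alpha,\alpha'}\Gamma_{\alpha\alpha'}\,dq_\alpha\,dq_{\alpha'}=\sum_{i\le d}(d\iota_i)^2-\sum_{i>d}(d\iota_i)^2 .$$
Include each coordinate $q_\alpha$ once in both sums. Then $\iota$ is an isometric embedding into $\mathbb R^{2d}$ with the constant form $\langle\cdot,\cdot\rangle$ of signature $(d,d)$. Let $\Sigma$ be its image.

Since $\Gamma$ is nondegenerate, the normal spaces of $\Sigma$ for this form complement its tangent spaces. Near the embedded attractor, each point is therefore uniquely and smoothly written as $\zeta=\iota(q)+\mathsf n$, with $\mathsf n$ a small normal vector at $\iota(q)$. Define
$$\Psi(\zeta)=q_0-\tfrac\lambda2\langle\mathsf n,\mathsf n\rangle,$$
and extend it to $\mathbb R^{2d}$ by a cutoff.

Take gradients with respect to $\langle\cdot,\cdot\rangle$. The gradient of $\frac12\langle\mathsf n,\mathsf n\rangle$ is $\mathsf n$, because $\langle\mathsf n,d\iota\rangle=0$. On $\Sigma$, the gradient $Z$ of $q_0$ is orthogonal to the normal spaces. It is therefore tangent to $\Sigma$, and equals $D\iota\,V$ by Step 1.

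Along the gradient flow $\dot\zeta=Z-\lambda\mathsf n$ of $\Psi$,
$$\dot{\mathsf n}=D\mathsf n\,Z-\lambda\mathsf n=O(|\mathsf n|)-\lambda\mathsf n,$$
where the implied constant does not depend on $\lambda$. For large $\lambda$ the normal directions contract exponentially. Hence the flow that ascends $\Psi$ in the first $d$ coordinates and descends it in the last $d$ has a copy of $\Lambda$.

**Step 3: Approximating $\Psi$ by Payoffs.** Let $P=2+2d$ and $z=(z_1,z_2,\zeta)$. Label the last $2d$ anchors by the signs of the form $\langle\cdot,\cdot\rangle$.

For any $c\in\mathbb R^{2d}$ and either sign, there is $a=(a_1,a_2,c)$ with $\mathbf 1^\top a=1$ and $\mathbf y^\top a=\pm2$. At $z_1=z_2=0$, the corresponding term of (6) is, up to an additive constant,
$$\pm2m\Big[\sum_ic_i\operatorname{sp}(\zeta_i)-\operatorname{sp}(c^\top\zeta+o)\Big].$$
Thus, modulo constants, restrictions of payoffs include the linear span of these functions.

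Consider the closure of this span in $C^2$ of a large closed ball. Subtracting the terms for two offsets and sending one offset to $-\infty$ shows that it contains $\operatorname{sp}(c^\top\zeta+o)$. It then contains
$$e^{c^\top\zeta}=\lim_{o\to-\infty}e^{-o}\operatorname{sp}(c^\top\zeta+o).$$
Differentiating in $c$ gives all polynomials, so the closure contains $\Psi$. By Fact 1, there is a payoff $\Phi_1$ such that the descent-ascent flow of $\Phi_1(0,0,\cdot)$ has a copy of $\Lambda$.

**Step 4: Holding Two Coordinates Fixed.** Take $\mu=(1/3,1,\dots,1)$ and $\Phi=\Phi_0(z_1,z_2)+\delta'\Phi_1$, with $\Phi_0$ from A.4. This has the form (6), after padding the vectors $a_j$ of $\Phi_0$ with zeros.

At $\delta'=0$, the pair $(z_1,z_2)$ follows (13) with $\nu=3$. Its Jacobian at $0$ has trace $-1/12$ and determinant $1/8$. Fact 2 therefore applies with slow variable $\zeta$. For small $\delta'$, the game flow has a copy of $\Lambda$ on which $z_1,z_2=O(\delta')$.

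Apply Theorem 2. Let $\mathcal W$ be the image of the resulting attractor under $\chi\mapsto w$ at $\xi=\xi_0$; this map is injective on it. Theorem 1(b) gives item 1. Theorem 1(a) gives item 2, since an invariant subset of $\Lambda$ cannot be a single point. The likelihood rate is part of Theorem 1.

**Step 5: Confident Predictions Flip.** For small $\delta'$, the attractor of the game contains points $z,z'$ whose difference is $O(\delta')$ in the first two coordinates and has norm bounded away from zero. A vector in $\operatorname{span}(\mathbf 1,\mathbf y)$ is determined by its first two coordinates, so $z-z'$ lies outside this span. Choose $c\perp\mathbf 1,\mathbf y$ with $c^\top(z-z')=2$, and put
$$\psi=\Big(c,\ -\frac{c^\top(z+z')}{2L}\Big).$$
Recall that $w_*=L+O(1/L)$ on $\mathcal W$. If the approximation in Theorem 2 is close and $L$ is large, there are $w,w'\in\mathcal W$ with $w^\top\psi>\frac12$ and $w'^\top\psi<-\frac12$. This persists for nearby datasets.

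The input with features $\big((e_1+e_2)/2,\,0\big)+R\psi$ has $h=0$, so it lies in the closure of the wedge in (9). As $R\to\infty$, its gate scores under $w$ and $w'$ tend to $+\infty$ and $-\infty$. A run tracking a dense orbit has both $w$ and $w'$ as limit points of its gate. For large $R$, applying (9) to nearby inputs inside the wedge proves item 3. ∎
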